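# Optimal regret for learning to control network-coupled subsystems: slow modes and critical dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the graph limits learning in a network of $n$ identical linear quadratic Gaussian subsystems. The coupling matrix is known and symmetric, with eigenvalues $\lambda_\ell\in[-1,1]$. The four matrices of the dynamics are unknown and have norm at most $1/2$. Cost weights and noise covariances are identities. For every such network and every horizon $T\ge2$, we show that the minimax regret against the finite-horizon oracle is

$$
\tilde\Theta\Big(n+\sqrt{T\textstyle\sum_{\ell}\tau_\ell^3}\Big),\qquad \tau_\ell=\min\Big\{T,\frac{2}{1-|\lambda_\ell|}\Big\},
$$

where $\tilde\Theta$ hides logarithms and the dimensions of one subsystem. In this model, the rate $\tilde{\mathcal O}(n\sqrt T)$ obtained by Sudhakara, Mahajan, Nayyar and Ouyang under a stability margin is attainable on $d$-dimensional grids if and only if $d\ge3$. For $d\le6$ and long horizons, the optimal regret is $\tilde\Theta(n^{3/d}\sqrt T)$. On a complete graph it can be of order $n^{3/2}\sqrt T$, although the cost per subsystem stays bounded.

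## I. Introduction

Networks that average, diffuse or balance a quantity have collective modes that relax more slowly as the network grows. These modes are known to limit the performance of control. We determine how much they limit learning.

Sudhakara, Mahajan, Nayyar and Ouyang [1] considered $n$ identical subsystems with unknown dynamics, coupled over a known graph. General-purpose learning algorithms give regret bounds of order $n^{3/2}\sqrt T$ for this model. Their Thompson sampling algorithm has Bayesian regret $\tilde{\mathcal O}(n\sqrt T)$. The hidden constant depends on a stability margin, set by their assumption (A8). With slow modes, this margin can vanish as $n$ grows, and it is then unclear whether any algorithm scales.

We settle this question for unit cost weights and a parameter set that does not depend on the network: all dynamics whose four matrices have norm at most $1/2$. Our main contribution is a pair of bounds on the minimax regret that match up to logarithms, for every symmetric coupling matrix of norm at most one and every $T\ge2$. The governing quantity is the sum of the *cubes* of the relaxation times of the modes. Depending on the graph, the factor $n$ in [1] can be lowered to $\sqrt n$, cannot be lowered, or must be raised.

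The bounds need no burn-in period. They cover horizons shorter than the relaxation time, where the regret can have a different exponent in $T$. On a three-dimensional grid, for example, it is $\tilde\Theta(\sqrt n\,T^{5/4})$ for $n^{2/5}\le T\le n^{2/3}$. Here the learner must finish experimenting before it has seen the slow modes relax. The main technical step shows that short, adaptively chosen experiments certify a model over the entire horizon.

**Related work.** The spectral decomposition is due to Gao and Mahajan [2], and the mean-field case of [1] appeared in [3]. For unstructured systems, the optimal dependence on dimension and horizon is known, up to polynomial factors in the Riccati solution [4]; see also [5]. Those factors can grow with $n$ in our setting. For structured systems, Liu [6] classifies the local minimax rate in $T$, with instance-dependent constants. Pooling data across uncoupled systems is studied in [7].

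The closest lower bounds are those of Ziemann and Sandberg [8], which show that poor controllability increases the coefficient of $\sqrt T$. The long-horizon case of our lower bound is in their spirit. Tsiamis et al. [9] use [8] to obtain exponential regret for underactuated systems, and ask for the optimal dependence on system-theoretic quantities. Dimension-dependent limits on the performance of *known* lattice networks were found by Bamieh et al. [10]. We know of no earlier matching regret bounds that hold uniformly over horizons and over networks with slow modes.

We borrow several ideas. The two-point argument with a nearly vanishing input gain is from Cassel, Cohen and Koren [11]. Designing inputs from a rough model follows [12], [13]. In particular, [13] uses the fact that a planned experiment is informative whether or not the plan succeeds. That certainty equivalence has quadratic loss is due to [14]; we need a version that is sharp in the relaxation time.

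**Organization.** Section II gives the model and Section III its decomposition. Section IV presents the algorithm and the bounds, which are proved in Section V and the Appendix. Section VI treats examples, and Section VII concludes.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $|x|_S^2=x^\top Sx$. Coordinate vectors are $e_1,e_2,\dots$. The letter $c$ denotes positive absolute constants, and $C$ denotes constants depending only on $d_x$ and $d_u$. The symbol $\asymp$ means equality up to constant factors.

## II. Model of network-coupled subsystems

### A. System model

Let $M=[m^{ij}]\in\mathbb R^{n\times n}$ be the coupling matrix. As in [1], subsystem $i$ has state $x^i_t\in\mathbb R^{d_x}$, input $u^i_t\in\mathbb R^{d_u}$ and dynamics

$$
x^i_{t+1}=Ax^i_t+Bu^i_t+D\sum_j m^{ij}x^j_t+E\sum_j m^{ij}u^j_t+w^i_t .
$$

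The parameter $\theta=[A,B,D,E]$ is unknown.

### B. Assumptions on the model

- **(B1)** $M$ is known and symmetric, and $\|M\|\le1$.
- **(B2)** $\theta$ belongs to $\Theta=\{\theta:\|A\|,\|B\|,\|D\|,\|E\|\le1/2\}$.
- **(B3)** All $x^i_1$ and $w^i_t$ are independent and $\mathcal N(0,I)$. The per-step cost is $\sum_i(|x^i_t|^2+|u^i_t|^2)$.

The radius $1/2$ makes every uncontrolled network non-expansive. It allows $A=D=I/2$, where each subsystem averages its state with its neighbors' states. The cost is the decoupled case of [1], for which the network constant $\alpha^{\mathcal G}$ of that paper equals $n$.

### C. Admissible policies and performance criterion

A policy $\pi$ chooses all inputs from the history of the whole network. It may randomize and may depend on $T\ge2$. Let $J_T(\pi;\theta)$ be its expected cost over $T$ steps. Define

$$
R(T;\pi,\theta)=J_T(\pi;\theta)-\inf_{\pi'}J_T(\pi';\theta),\qquad R^*(T)=\inf_\pi\sup_{\theta\in\Theta}R(T;\pi,\theta).
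$$

The benchmark in [1] is $T$ times the optimal average cost. If $\|M\|<1$, the two benchmarks differ by an amount bounded in $T$, because the Riccati recursion converges geometrically. The finite-horizon benchmark remains meaningful for short horizons and for $\|M\|=1$.

## III. Background on spectral decomposition

### A. Decomposition of the dynamics and cost

Let $\lambda_1,\dots,\lambda_n$ be all eigenvalues of $M$. Expanding states and inputs in an orthonormal eigenbasis, as in [2], gives $n$ *modes*:

$$
x^\ell_{t+1}=A_\ell x^\ell_t+B_\ell u^\ell_t+w^\ell_t,\qquad A_\ell=A+\lambda_\ell D,\quad B_\ell=B+\lambda_\ell E .
$$

From now on, superscripts refer to modes. Their initial states and noises are again independent standard Gaussians. With $z^\ell_t=(x^\ell_t,u^\ell_t)$, the per-step cost is $\sum_\ell|z^\ell_t|^2$. Set

$$
a_\ell=\frac{1+|\lambda_\ell|}{2},\qquad \tau_\ell=\min\Big\{T,\frac1{1-a_\ell}\Big\},\qquad \Lambda=\Big(T\sum_{\ell=1}^n\tau_\ell^3\Big)^{1/2}.
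$$

Then $2\le\tau_\ell\le T$ and $\Lambda\ge\max_\ell\tau_\ell^2$. For every $\theta\in\Theta$,

$$
\|A_\ell\|\le a_\ell\le1,\qquad \|B_\ell\|\le1,\qquad \sum_{i=0}^{T-1}a_\ell^i\le\tau_\ell. \tag{1}
$$

### B. Planning solution

Fix a mode. The oracle uses $u_t=G_tx_t$, where $S_{T+1}=0$ and

$$
\Psi_t=I+B_\ell^\top S_{t+1}B_\ell,\qquad G_t=-\Psi_t^{-1}B_\ell^\top S_{t+1}A_\ell .
$$

With $F_t=A_\ell+B_\ell G_t$, the Riccati recursion and the gain satisfy

$$
S_t=I+A_\ell^\top S_{t+1}F_t,\qquad G_t=-B_\ell^\top S_{t+1}F_t. \tag{2}
$$

The matrices $S_t$ are nonincreasing in $t$. Comparison with zero input gives $\|S_{t+1}\|\le\min\{\tau_\ell,T-t\}$. For $z=(x,u)$, completing the square gives

$$
r_t(z):=|u-G_tx|^2_{\Psi_t}=|z|^2+|A_\ell x+B_\ell u|^2_{S_{t+1}}-|x|^2_{S_t}. \tag{3}
$$

Call a trajectory *forced* if it starts from the zero state and has no noise. Along a forced trajectory, (3) telescopes to

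$$
\sum_{t\le T}r_t(z_t)=\sum_{t\le T}|z_t|^2. \tag{4}
$$

Let $z$ be a trajectory of finite expected cost. Let $z^*$ be the oracle's trajectory from the same state at time $s$, under the same noise. Then $z-z^*$ is forced and $r_t(z_t)=r_t(z_t-z_t^*)$. So the regret of the mode from time $s$ on is

$$
\mathbb E\sum_{t=s}^Tr_t(z_t)=\mathbb E\sum_{t=s}^T|z_t-z^*_t|^2. \tag{5}
$$

## IV. Learning for network-coupled subsystems

### A. Groups of modes and probes

Split the modes into at most $\log_2T$ groups according to $\lfloor\log_2\tau_\ell\rfloor$. Each group runs its own learner.

Fix a group with $k$ modes and largest relaxation time $\tau$, and put $\Lambda_0=\sqrt{Tk\tau^3}$. Let $h$ be the least positive integer with $h\min\{h,\tau\}\ge\Lambda_0/k$, and put $\sigma=\min\{h,\tau\}$. Then

$$
h\le T,\qquad kh\sigma\le k+4\Lambda_0,\qquad \frac{T\tau^3}{h\sigma}\le\Lambda_0. \tag{6}
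$$

In a large group, $h$ can be much smaller than $\tau$.

A *probe* is an input sequence $v=(v_1,\dots,v_h)$ for one mode. Under a parameter $\theta'$, its response is $\zeta_j=(y_j,v_j)$, where $y_1=0$ and $y_{j+1}=A'_\ell y_j+B'_\ell v_j$. Its *size* is

$$
\operatorname{size}_{\theta'}(v)=\sum_{j=1}^h|\zeta_j|^2+\sigma|y_{h+1}|^2 .
$$

### B. Confidence sets and scores

Put $N=2nT$, $L=\log N$, $\beta=C_1L$ and $K=\lceil C_2L^2\rceil$. The constants $C_1,C_2\ge1$ depend only on $d_x,d_u$ and are chosen in the Appendix.

With $\phi_\ell(z)=(z,\lambda_\ell z)$, the dynamics read $x^\ell_{t+1}=\theta\phi_\ell(z^\ell_t)+w^\ell_t$. Summing over the group's past transitions, define

$$
V=I+\sum\phi_\ell(z_t^\ell)\phi_\ell(z_t^\ell)^\top,\qquad \hat\theta=\Big(\sum x^\ell_{t+1}\phi_\ell(z_t^\ell)^\top\Big)V^{-1},
$$

$$
\mathcal C=\{\theta'\in\Theta:\|(\theta'-\hat\theta)V^{1/2}\|_F^2\le\beta\}.
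$$

Let $[z]_\ell^2=\phi_\ell(z)^\top V^{-1}\phi_\ell(z)$. This is the kind of uncertainty measure that [1] uses to select a subsystem. For $\theta',\theta''\in\mathcal C$,

$$
|(\theta'-\theta'')\phi_\ell(z)|^2\le4\beta[z]_\ell^2. \tag{7}
$$

The *score* of a pair $(\theta',v)$ in mode $\ell$ is

$$
\sum_{j=1}^h[\zeta_j]_\ell^2+h\sum_{i=0}^{h-1}\sum_{q=1}^{d_x}\big[((A'_\ell)^ie_q,0)\big]_\ell^2 . \tag{8}
$$

The two terms predict the information supplied by the probe and by the noise. Let $\kappa_\ell$ be the largest score over $\theta'\in\mathcal C$ and probes with $\operatorname{size}_{\theta'}(v)\le h\sigma$.

### C. The probe-then-commit algorithm

**Algorithm 1 (Net-PC, for one group).** Repeat the following until time $T$.

1. Compute $V$ and $\mathcal C$. If $\mathcal C$ is empty or $K$ blocks have been run, use zero input from now on.
2. If $\sum_\ell\kappa_\ell>1$, run a *block* of $2h$ steps, then return to step 1.
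   - For each mode, take a pair $(\theta'_\ell,v^\ell)$ attaining $\kappa_\ell$.
   - If the first term of its score exceeds one, scale $v^\ell$ so that this term equals one.
   - Multiply all probes by one fair random sign. Apply them for $h$ steps, then apply zero input for $h$ steps.
3. Otherwise, *commit*. Choose any $\tilde\theta\in\mathcal C$ and put $\eta_\ell^2=4\beta\kappa_\ell/(h\sigma)$.
   - If $\tau\eta_\ell>1/100$, mode $\ell$ uses zero input from now on.
   - If not, it uses the optimal gains of $\tilde\theta$, replacing any input of norm above $N^2$ by zero.

The algorithm uses the horizon. The maximization defining $\kappa_\ell$ is not convex, and we make no claim of computational efficiency.

### D. Regret bounds

**Theorem 1.** *Under (B1)–(B3), for all $n,d_x,d_u\ge1$ and $T\ge2$,*

$$
c\,(n+\Lambda)\le R^*(T)\le C\,(n+\Lambda)\log^8(2nT).
$$

*The upper bound is attained by Net-PC.*

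The upper bound also bounds the Bayesian regret under every prior on $\Theta$. The lower bound persists for a prior that does not depend on $T$.

**Theorem 2.** *Assume (B1)–(B3), $d_x=1$, $d_u=2$ and $\|M\|<1$, and put $\tau_*=2/(1-\|M\|)$. There is a prior on $\Theta$, depending only on $M$, with the following properties.*

1. *Every policy has Bayesian regret at least $c\big(T\sum_\ell(1-|\lambda_\ell|)^{-3}\big)^{1/2}$ for all $T\ge\tau_*$.*
2. *The stationary optimal gains of any parameter in the support stabilize every other, with spectral radius at most $1-\tau_*^{-2}$.*

**Remark 1.** Property 2 is the mutual stabilization condition (A8) of [1], with a margin that depends on the graph. Theorem 2 does not contradict [1], where the margin enters the hidden constant and the priors are truncated Gaussians. It shows that mutual stabilization and $\alpha^{\mathcal G}$ alone cannot control the regret of any algorithm.

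**Remark 2.** These lower bounds concern the worst case. In the instances that force the term $\Lambda$, the inputs have little authority over the slow modes. Other instances may be easier.

## V. Regret analysis

We use two standard facts. First, if $Y$ is the squared norm of a Gaussian vector with any mean, then

$$
\mathbb P(Y\ge\tfrac12\mathbb EY)\ge\tfrac1{12},\qquad \mathbb P(Y>y\,\mathbb EY)\le2e^{-y/4}. \tag{9}
$$

The first bound is the Paley–Zygmund inequality with $\mathbb EY^2\le3(\mathbb EY)^2$. The second follows from $\mathbb Ee^{Y/(4\mathbb EY)}\le e^{1/2}$.

Second, consider the laws of the history under two models and one policy. Their divergence $\mathrm{KL}$ is half the expected sum of squared differences of the one-step means. Their total variation distance is at most $\sqrt{\mathrm{KL}/2}$, by Pinsker's inequality.

### A. Lower bound

Choose $\varsigma\in\{1,-1\}$ so that the modes in $\mathcal I=\{\ell:\varsigma\lambda_\ell\ge0\}$ carry at least half of $\sum_\ell\tau_\ell^3$. Put $\varepsilon=(4\Lambda)^{-1/2}$. Then $\varepsilon\le1/(2\tau_\ell)\le1/4$ for all $\ell$.

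**Lemma 1.** *Let $\theta_0$ have $A=I/2$, $D=\varsigma I/2$ and $B_\ell=e_1b_\ell^\top$, with $|b_\ell|\le1/\tau_\ell$ for $\ell\in\mathcal I$. Let $f$ be a unit vector orthogonal to every $b_\ell$. Obtain $\theta_1$ by adding $\varepsilon e_1f^\top$ to $B$. Then every policy satisfies*

$$
R(T;\pi,\theta_0)+R(T;\pi,\theta_1)\ge c\Lambda .
$$

*Proof.* Call the two regrets $R_0$ and $R_1$; we may assume both are finite. Let $\chi=(f^\top u^\ell_t)_{\ell,t}$, and let $\chi^*$ be the same vector for the oracle under $\theta_1$. We first show that $\mu:=\mathbb E_1|\chi^*|^2\ge c\Lambda$.

Fix $\ell\in\mathcal I$. Under $\theta_1$, the first state coordinate is a scalar system, and the other coordinates are uncontrolled. For this scalar system, (2) gives $f^\top u^*_t=-\varepsilon S_{t+1}F_tx_t^*$, where

$$
F_t=\frac{a_\ell}{1+(|b_\ell|^2+\varepsilon^2)S_{t+1}}\ge\frac{1-1/\tau_\ell}{1+2/\tau_\ell}\ge e^{-4/\tau_\ell}.
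$$

We have $S_t\ge1+F_t^2S_{t+1}$ and $\mathbb E(x^*_{t+1})^2=1+F_t^2\,\mathbb E(x^*_t)^2$. Iterating gives

$$
S_{t+1}\ge e^{-8}\min\{T-t,\tau_\ell\},\qquad \mathbb E(x_t^*)^2\ge e^{-8}\min\{t,\tau_\ell\}.
$$

At least $T/3$ integers $t$ lie in $[T/4,3T/4]$, and for these both minima are at least $\tau_\ell/4$. Hence

$$
\mu\ge c\,\varepsilon^2T\sum_{\ell\in\mathcal I}\tau_\ell^3\ge c\Lambda .
$$

Under $\theta_0$ the oracle never uses the direction $f$. Thus (5) gives $\mathbb E_0|\chi|^2\le R_0$, and so $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\varepsilon^2R_0/2$.

If $R_0>10^{-3}\min\{\mu,\varepsilon^{-2}\}$, we are done. Otherwise, the Markov and Pinsker inequalities give

$$
\mathbb P_1(|\chi|^2>\mu/8)\le0.008+0.016 .
$$

The vector $\chi^*$ is Gaussian, so $\mathbb P_1(|\chi^*|^2\ge\mu/2)\ge1/12$ by (9). Therefore $|\chi-\chi^*|^2\ge\mu/8$ with probability at least $1/20$. By (5), $R_1\ge\mu/160$. ∎

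The lemma does not require $B$ and $E$ to be small. If $d_u\ge2$, it applies to $B=e_1e_1^\top/4$, $E=-\varsigma B$ and $f=e_2$. For $\varsigma=1$, the first input then acts through the Laplacian $I-M$.

### B. Bound on the regret of probing

Fix a group and the true parameter $\theta$. Let $s$ be the first time after probing ends, with $s=T+1$ if it never does. Let $\bar z^\ell_t=(\bar x^\ell_t,0)$ be the trajectory with the actual initial state and noise but zero input.

Let $\mathcal O$ be the event that all of the following hold:

- (a) $|\bar x^\ell_t|^2\le80d_x\tau L$ for all modes in the group and all $t\le\min\{s,T\}$;
- (b) $\theta\in\mathcal C$ at every execution of step 1;
- (c) fewer than $K$ blocks are completed.

This event is determined at time $s$.

**Lemma 2.** *For suitable $C_1$ and $C_2$, we have $\mathbb P(\mathcal O^c)\le CN^{-16}$.*

**Lemma 3.** *For each mode, $\mathbb E\big[\mathbf 1_{\mathcal O}\sum_{t<s}r_t(z_t)\big]\le CL^7h\sigma$. On $\mathcal O\cap\{s\le T\}$, we also have $|x_s|^2\le CL^3T$.*

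Both lemmas are proved in the Appendix.

### C. Bound on the regret after committing

Fix a mode and a model $\tilde\theta\in\Theta$. Put $\Delta_x=A_\ell-\tilde A_\ell$ and $\Delta=[\Delta_x,\,B_\ell-\tilde B_\ell]$. Say that the model is *$\eta$-accurate* if

$$
\sum_{j=1}^h|\Delta\zeta_j|^2\le\eta^2\operatorname{size}_\theta(v)\ \text{ for every probe } v,\qquad \sum_{i=0}^{h-1}\|\Delta_xA_\ell^i\|_F^2\le\sigma\eta^2, \tag{10}
$$

where $\zeta$ is the response under $\theta$. On $\mathcal O$, the model of step 3 is $\eta_\ell$-accurate. This follows from (7), the definition of $\kappa_\ell$ with $\theta'=\theta$, and homogeneity in $v$.

Condition (10) concerns only $h$ steps. The next lemma extends it to the whole horizon. Let $\omega_t=\min\{\tau,T-t\}$.

**Lemma 4.** *Under (10), every forced trajectory of the true mode satisfies*

$$
\sum_{t\le T}\omega_t^2|\Delta z_t|^2\le81\,\tau^2\eta^2\sum_{t\le T}|z_t|^2 .
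$$

*Proof.* Extend $z_t=(x_t,u_t)$ by zero to all earlier times, and put $Z=\sum_{t\le T}|z_t|^2$. Fix $1\le j\le h$ and an integer $q\le T-j$.

Let $v$ consist of $h-j$ zeros followed by $u_q,\dots,u_{q+j-1}$. Its last $j$ responses are $z_{q+i}-(A_\ell^ix_q,0)$ for $0\le i<j$. Its final state is $x_{q+j}-A_\ell^jx_q$. By (1),

$$
\operatorname{size}_\theta(v)\le2\sum_{i<j}|z_{q+i}|^2+2j|x_q|^2+2\sigma(|x_{q+j}|^2+|x_q|^2).
$$

The two parts of (10) give

$$
\sum_{i<j}|\Delta z_{q+i}|^2\le2\eta^2\operatorname{size}_\theta(v)+2\sigma\eta^2|x_q|^2 .
$$

Sum over $q\le T-j$. Each $t\le T-j$ lies in $j$ windows, so

$$
j\sum_{t\le T-j}|\Delta z_t|^2\le(8j+10\sigma)\eta^2Z .
$$

For $j>h$, the case $j=h$ bounds the left side by $18j\eta^2Z$. Thus the left side is at most $18\lceil\tau\rceil\eta^2Z$ for every $j\le\lceil\tau\rceil$. To finish, use

$$
\omega_t^2\le\sum_{j=1}^{\lceil\tau\rceil}2j\,\mathbf 1\{t\le T-j\}\quad\text{and}\quad\lceil\tau\rceil\le\tfrac32\tau .\qquad∎
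$$

**Lemma 5.** *Suppose (10) holds and $\tau\eta\le1/100$. Apply the optimal gains of $\tilde\theta$ to the true mode from a given state $x_s$, and put $\mathcal E=\tau(|x_s|^2+d_xT)$. Then the regret $\rho$ from time $s$ on satisfies*

$$
\rho\le1100\,\tau^2\eta^2\mathcal E\le\mathcal E .
$$

*Proof.* For processes, write $\|z\|_2^2=\mathbb E\sum_{t=s}^T|z_t|^2$. Let $z$, $z^*$ and $z^\circ$ be the trajectories from $x_s$ under the model's gains, the true gains and zero input, all with the same noise. All have finite second moments.

By (1), $\|z^*\|_2^2\le\|z^\circ\|_2^2\le\mathcal E$. Put $\xi=z-z^*$, with state component $y$, and put $W=(\mathcal E+\rho)^{1/2}$. By (5), $\|\xi\|_2^2=\rho$ and $\|z\|_2^2=\|z^*\|_2^2+\rho\le W^2$. It follows that $\rho=\mathbb E\sum_t\langle z_t,\xi_t\rangle$.

*Step 1: the model error along $z$.* Cut $0\le i<T$ into intervals of length $h$. By (1) and (10),

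$$
\sum_{i<T}\|\Delta_xA_\ell^i\|_F^2\le\sigma\eta^2\sum_{j\ge0:\,jh<T}a_\ell^{jh}\le\sigma\eta^2(1+\tau/h)\le2\tau\eta^2 .
$$

Hence $\|\Delta z^\circ\|_2^2\le2\eta^2\mathcal E$. The trajectory $z-z^\circ$ is forced and has norm at most $2W$. Lemma 4 therefore gives

$$
\|\omega\Delta z\|_2\le20\,\tau\eta W,\qquad \|\omega\Delta\xi\|_2\le9\,\tau\eta\sqrt\rho . \tag{11}
$$

*Step 2: an identity for $\rho$.* Let tildes denote the Riccati quantities of the model, and put $p_t=\tilde S_{t+1}\tilde F_tx_t$. By (2), $x_t=\tilde S_tx_t-\tilde A_\ell^\top p_t$ and $u_t=-\tilde B_\ell^\top p_t$. Hence

$$
\langle z_t,\xi_t\rangle=\langle\tilde S_tx_t,y_t\rangle-\langle p_t,\,y_{t+1}-\Delta\xi_t\rangle .
$$

The vector $y_{t+1}$ is determined at time $t$, and the conditional mean of $x_{t+1}$ is $\tilde F_tx_t+\Delta z_t$. Summing over $t$, with $y_s=0$ and $p_T=0$, we obtain

$$
\rho=\mathbb E\sum_{t=s}^{T-1}\Big[\langle\tilde S_{t+1}\Delta z_t,y_{t+1}\rangle+\langle\tilde F_tx_t,\tilde S_{t+1}\Delta\xi_t\rangle\Big].
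$$

*Step 3: conclusion.* We have $\|\tilde S_{t+1}\|\le\omega_t$, and $\omega_t\ge1$ for $t<T$. By Jensen's inequality and (11),

$$
\Big(\mathbb E\sum_{t=s}^{T-1}|\tilde F_tx_t|^2\Big)^{1/2}\le W+20\tau\eta W\le1.2\,W .
$$

Cauchy–Schwarz and (11) now give $\rho\le31\tau\eta W\sqrt\rho$. That is, $\rho\le961\tau^2\eta^2(\mathcal E+\rho)$. Since $961\tau^2\eta^2<0.1$, the claim follows. ∎

### D. Proof of Theorem 1

*Lower bound.* Apply Lemma 1 with $B=E=0$ and $f=e_1$. Both parameters lie in $\Theta$, so $R^*(T)\ge c\Lambda$.

Next take $A=\pm I/2$, $B=e_1e_1^\top/2$ and $D=E=0$. In every mode the first optimal gain is $\mp g\,e_1e_1^\top$, where $g=S/(4+S)\ge1/5$ and $S\ge1$ is the first entry of $S_2$. The law of $(x_1,u_1)$ is the same for both signs. By (3), the average of the two first-step regrets is at least $n/25$. Hence $R^*(T)\ge n/25$.

*Upper bound.* Fix a group. Every input of Net-PC has norm at most $N^2$, so $|x^\ell_t|\le TN^2+|\bar x^\ell_t|$. Also $r_t(z)\le3T|z|^2$. The sum of all $r_t$ over the group therefore has second moment at most $CN^{16}$. By Cauchy–Schwarz, an event of probability at most $CN^{-16}$ contributes at most $C$ to the regret. By Lemma 2, this covers $\mathcal O^c$.

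On $\mathcal O$, probing contributes at most $CL^7kh\sigma$, by Lemma 3.

Now condition on the history at time $s\le T$, on $\mathcal O$. Lemma 3 gives $\mathcal E\le CL^3T\tau$ for every mode. There are two cases.

- A mode with $\tau\eta_\ell>1/100$ uses zero input. Its regret is at most $\mathcal E\le10^4\tau^2\eta_\ell^2\mathcal E$.
- For any other mode, Lemma 5 gives the same bound in the absence of the input cap. The uncapped trajectory is Gaussian, with expected energy at most $2\mathcal E$. By (9), the probability that any mode reaches the cap is at most $2n\exp(-N^2/(CL^3))\le CN^{-16}$.

At commitment, $\sum_\ell\eta_\ell^2\le4\beta/(h\sigma)$. By (6), the regret of the group is therefore at most

$$
C+CL^7kh\sigma+CL^4\frac{T\tau^3}{h\sigma}\le CL^7(k+\Lambda_0).
$$

Within a group, $\tau\le2\tau_\ell$. By Cauchy–Schwarz, the values $\Lambda_0$ sum to at most $\sqrt{8\log_2T}\,\Lambda$. Summing over groups completes the proof. ∎

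### E. Proof of Theorem 2

For $T\ge\tau_*$ we have $\tau_\ell=2/(1-|\lambda_\ell|)$, so $\varsigma$ can be chosen independently of $T$. Let $A=1/2$, $D=\varsigma/2$ and $E=0$. Let $B=b^\top$, with $b$ uniform on the disc of radius $1/\tau_*$.

For $0<|b|\le1/(2\tau_*)$, let $f$ be $b/|b|$ rotated by a right angle. In polar coordinates, the map $b\mapsto b+\varepsilon f$ is

$$
(r,\varphi)\mapsto\big(\sqrt{r^2+\varepsilon^2},\ \varphi+\arctan(\varepsilon/r)\big).
$$

It is injective, preserves area, and takes values in the disc. Integrate Lemma 1 over these $b$, which have prior probability $1/4$. Since regrets are nonnegative, the Bayesian regret is at least $c\Lambda/8$. This proves property 1.

In every mode, $|A_\ell|\le1-1/\tau_*$ and the stationary Riccati solution is at most $\tau_*$. By (2), each stationary gain has norm at most $|A_\ell|$. Applied to any parameter in the support, it gives a closed-loop coefficient of modulus at most $|A_\ell|(1+1/\tau_*)\le1-\tau_*^{-2}$. This proves property 2. ∎

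## VI. Some examples

### A. Mean-field system

Let $n\ge2$ and $M=(\mathbf 1\mathbf 1^\top-I)/n$. This is the mean-field example of [1] with self-loops removed. One mode has $\tau_\ell=\min\{T,2n\}$, and all others have $\tau_\ell\le4$. Theorem 1 gives

$$
R^*(T)=\tilde\Theta(n+T^2)\ \text{ for } T\le n,\qquad R^*(T)=\tilde\Theta(n^{3/2}\sqrt T)\ \text{ for } T\ge n .
$$

Thus the super-linear order that [1] set out to avoid is unavoidable on $\Theta$. This happens even though zero input costs at most $d_x\sum_\ell\tau_\ell/n\le6d_x$ per subsystem and step, for every $\theta\in\Theta$. Among networks with $\sum_\ell\tau_\ell=\mathcal O(n)$, the exponent $3/2$ is the largest possible, because $\sum_\ell\tau_\ell^3\le(\sum_\ell\tau_\ell)^3$.

If instead $\|M\|$ is bounded away from one, there are no slow modes, and $R^*(T)=\tilde\Theta(n+\sqrt{nT})$.

### B. Grids

Fix $d\ge1$. Let $M$ be the adjacency matrix of the grid $\{1,\dots,m\}^d$, divided by $2d$. Here $m\ge2$ and $n=m^d$. The eigenvalues are

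$$
\lambda_j=\frac1d\sum_{i=1}^d\cos\frac{\pi j_i}{m+1},\qquad j\in\{1,\dots,m\}^d .
$$

They are symmetric about zero, and $1-\lambda_j\asymp|j|^2/m^2$. Constants in this subsection may depend on $d$.

Put $T_*=\min\{T,m^2\}$. Group the indices by $r=\max_ij_i$, and split the sum at $r=m/\sqrt{T_*}$:

$$
\sum_\ell\tau_\ell^3\asymp\sum_{r=1}^m r^{d-1}\min\Big\{T,\frac{m^2}{r^2}\Big\}^3\asymp
\begin{cases}nT_*^{3-d/2},&d\le5,\\ n\log T_*,&d=6,\\ n,&d\ge7.\end{cases}
$$

Theorem 1 then gives the minimax regret up to logarithms:

| $d$ | $T\le n^{2/d}$ | $T\ge n^{2/d}$ |
|---|---|---|
| 1 | $n+\sqrt n\,T^{7/4}$ | $n^{3}\sqrt T$ |
| 2 | $n+\sqrt n\,T^{3/2}$ | $n^{3/2}\sqrt T$ |
| 3 | $n+\sqrt n\,T^{5/4}$ | $n\sqrt T$ |
| 4 | $n$ | $n^{3/4}\sqrt T$ |
| 5 | $n$ | $n+n^{3/5}\sqrt T$ |
| $\ge6$ | $n$ | $n+\sqrt{nT}$ |

There are two critical dimensions. The rate $\tilde{\mathcal O}(n\sqrt T)$ is attainable at all horizons exactly when $d\ge3$, and it is optimal for $d=3$ and $T\ge n^{2/3}$. Three is also the threshold for bounded consensus variance in [10]. The rate $\tilde{\mathcal O}(n+\sqrt{nT})$ of uncoupled subsystems is attainable exactly when $d\ge6$.

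## VII. Conclusion

Under (B1)–(B3), the minimax regret is $n+(T\sum_\ell\tau_\ell^3)^{1/2}$, up to logarithms and subsystem dimensions, for every network and horizon. The worst-case cost of the uncontrolled network depends on the sum of the relaxation times, while the cost of learning depends on the sum of their cubes. A network can therefore be cheap to operate and still admit no scalable learner.

The upper bound uses the symmetry of $M$ and the non-expansiveness of the modes. Directed graphs, double-integrator subsystems and graph-dependent cost weights are not covered. We have not optimized the logarithmic factors or the dependence on $d_x$ and $d_u$.

## Appendix

### A. Preliminary results

We use [15, Theorem 2] in the following form. Consider a scalar linear regression with predictable regressors, standard Gaussian noise, and a parameter $\vartheta$ with $|\vartheta|\le1$. Let $\hat\vartheta$ be the ridge estimate with regularization $I$, and $V$ the regularized Gram matrix. With probability at least $1-\delta$, at all times,

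$$
|\hat\vartheta-\vartheta|_V\le1+\sqrt{\log\det V+2\log(1/\delta)}. \tag{12}
$$

This applies to each row of $\theta$, with observations ordered by time and then by mode.

**Lemma 6.** *Suppose a block starts with $\theta\in\mathcal C$ and fits within the horizon. Given the past, with probability at least $1/24$ it multiplies $\det V$ by at least $1+1/(2000\beta)$.*

*Proof.* Let $Y=\sum[z^\ell_t]_\ell^2$, summed over the modes and steps of the block, with $V$ frozen at the start. The block multiplies $\det V$ by at least $1+Y$.

Let $\mathbb P'$ be the law of the block when mode $\ell$ evolves according to $\theta'_\ell$. Under $\mathbb P'$, each trajectory is the sum of its responses to the initial state, the signed probe and the new noise. Cross terms vanish on averaging over the sign and the noise. In each of the last $h$ steps, the noise response has covariance at least $\sum_{i<h}(A'_\ell)^i((A'_\ell)^i)^\top$.

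So $\mathbb E'Y$ is at least the sum of the scores (8). This sum is at least one, whether or not any probe was scaled. Thus $\mathbb E'Y\ge1$ conditionally on one of the two signs. Condition on that sign. The block is now Gaussian under both $\mathbb P'$ and the true law $\mathbb P$, and (9) gives $\mathbb P'(Y\ge1/2)\ge1/12$.

By (7), $\mathrm{KL}(\mathbb P\|\mathbb P')\le2\beta\,\mathbb EY$. If $\mathbb EY\le10^{-3}/\beta$, the Markov and Pinsker inequalities would give

$$
\mathbb P'(Y\ge1/2)\le0.002+\sqrt{10^{-3}}<1/12,
$$

a contradiction. Hence $\mathbb EY>10^{-3}/\beta$. By (9), $Y\ge1/(2000\beta)$ with probability at least $1/12$. The chosen sign has probability $1/2$. ∎

### B. Proof of Lemma 2

By (1), $\mathbb E|\bar x^\ell_t|^2\le d_x\tau$. By (9) and a union bound, (a) fails with probability at most $N^{-16}$.

Each probing input has norm at most $\sqrt{h\sigma}\le T$. Under (a), all states during probing are therefore at most $CN^2$ in norm. So $\log\det V\le CL$ throughout, with $C$ independent of $C_1$ and $C_2$. Apply (12) to each row with $\delta=N^{-16}$. For large enough $C_1$, the probability that (a) holds and (b) fails is at most $d_xN^{-16}$.

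Call a block *successful* if it increases $\det V$ as in Lemma 6. Under (a), at most $C\beta L$ blocks are successful. Choose $C_2$ so that this number is less than $K/48$.

For $j\le K$, let $X_j=0$ if block $j$ starts with $\theta\in\mathcal C$, is completed, and is unsuccessful. Otherwise let $X_j=1$. By Lemma 6, each $X_j$ has conditional mean at least $1/24$.

If (a) and (b) hold and (c) fails, then $\sum_jX_j<K/48$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-cK}$, which is at most $N^{-16}$ for large enough $C_2$. ∎

### C. Proof of Lemma 3

Fix a mode. Put $H=2hK$ and $\bar s=\min\{T,H\}$, so that $s-1\le\bar s$. Before time $s$, we have $z=\bar z+\sum_jz^{(j)}$, where $z^{(j)}$ is the forced response to the $j$-th probe. Since $r_t$ is a positive semidefinite quadratic form,

$$
\sum_{t<s}r_t(z_t)\le2\sum_{t\le\bar s}r_t(\bar z_t)+2K\sum_j\sum_{t<s}r_t(z^{(j)}_t). \tag{13}
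$$

*1) The noise term.* Telescoping (3) gives

$$
\mathbb E\sum_{t\le\bar s}r_t(\bar z_t)=\mathbb E\sum_{t\le\bar s}|\bar x_t|^2+\mathbb E|\bar x_{\bar s+1}|^2_{S_{\bar s+1}}-\sum_{t=1}^{\bar s+1}\operatorname{Tr}S_t .
$$

The covariance of $\bar x_{\bar s+1}$ is at most $(\bar s+1)I$, and $S_t\succeq S_{\bar s+1}$ for $t\le\bar s+1$. So the last two terms have a nonpositive sum. The first term is at most $d_x\bar s\min\{\bar s,\tau\}\le4d_xK^2h\sigma$.

*2) The true size of a probe.* Let $v$ be a probe designed for $\theta'$, with response $\zeta'_j=(y'_j,v_j)$ under $\theta'$. Let $y_j$ be its states under $\theta$. Then

$$
y_{j+1}-y'_{j+1}=A_\ell(y_j-y'_j)+(\theta-\theta')\phi_\ell(\zeta'_j).
$$

On $\mathcal O$, the scaling in step 2 and (7) bound the total energy of the last term by $4\beta$. Also $\sum_{i<h}a_\ell^i\le\sigma$. Young's convolution inequality and Cauchy–Schwarz give

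$$
\sum_{j\le h}|y_j-y'_j|^2\le4\beta\sigma^2,\qquad |y_{h+1}-y'_{h+1}|^2\le4\beta\sigma .
$$

Therefore

$$
\operatorname{size}_\theta(v)\le2h\sigma+16\beta\sigma^2\le18\beta h\sigma. \tag{14}
$$

*3) The regret of a probe.* A probe leaves behind a state that may persist far longer than $h$ steps. We show that this state could be cancelled cheaply. The cancellation is used only in the analysis.

Write $\det(XI-A_\ell^H)=\sum_{i=0}^{d_x}\gamma_iX^{d_x-i}$. Then $\gamma_0=1$, and $\sum_i|\gamma_i|\le2^{d_x}$ because $\|A_\ell\|\le1$.

Consider the forced trajectory driven by the copies $\gamma_iv$, for $0\le i\le d_x$, where copy $i$ is delayed by $iH$ steps. It agrees with $z^{(j)}$ before time $s$. By the Cayley–Hamilton theorem, its state after the last copy is

$$
\sum_i\gamma_iA_\ell^{(d_x-i)H}y_{h+1}=0 .
$$

Up to that time, and within the horizon, each unscaled copy has energy at most

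$$
\sum_{i\le h}|\zeta_i|^2+\min\{d_xH,\tau\}\,|y_{h+1}|^2\le2d_xK\operatorname{size}_\theta(v).
$$

Since $r_t\ge0$, identity (4) and the triangle inequality give

$$
\sum_{t<s}r_t(z^{(j)}_t)\le4^{d_x}\cdot2d_xK\operatorname{size}_\theta(v)\le CK\beta h\sigma .
$$

Substituting in (13) gives the bound $CK^3\beta h\sigma\le CL^7h\sigma$.

*4) The state at time $s$.* By (14), each probe leaves a state of norm at most $\sqrt{18\beta h}$, and this norm does not grow afterwards. If $s\le T$, there are at most $\min\{K,T/(2h)\}$ probes. Together with (a), this gives

$$
|x_s|^2\le160\,d_x\tau L+18\beta KT\le CL^3T .\qquad∎
$$
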